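# Efficient estimation in the latent state hazard model with unspecified baselines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent state hazard model writes the failure rate of a machine as the sum of accumulated degradation and a transient response to current conditions. Each term has a baseline function, and the existing asymptotic theory takes both to be known. We leave both unspecified, assuming only that they are measurable and bounded away from zero and infinity. For censored lifetimes on a finite follow-up period, we construct an asymptotically normal estimator of the regression coefficients that attains the semiparametric information bound. It requires identifiability and nonsingular information, but no smoothness of the baselines or covariate paths. For sensor readings on a fixed grid with a joint density, these conditions hold exactly when the two coefficient vectors differ.

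## 1. Introduction

A turbine can fail because it is worn or because current conditions are harsh, and the two causes call for different maintenance. Moghaddass and Rudin (2015) introduced the latent state hazard model to separate them. One term of the hazard integrates the history of the sensor readings, and the other responds to the present reading. Each term has a baseline function describing the effect of age.

Theorem 1 of that paper treats both baselines as known. It asserts that, for complete lifetimes in discrete time, the likelihood equations have a consistent, asymptotically normal and efficient root. The effect of age is rarely known, however, and much of the appeal of the model of Cox (1972) is that it need not be specified. We give the latent state model the same property. The main results are as follows.

(1) *Unspecified baselines.* The regression coefficients can be estimated efficiently at the rate $\sqrt N$ when either or both baselines are unknown. Failure times may be continuous or discrete, and may be censored. The latent state is estimated consistently.

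(2) *Weak conditions.* Apart from boundedness, we assume only that the model and its linearization are identifiable. We assume no rate of convergence for the baseline estimates, and we do not assume that a least favorable direction exists.

(3) *An exact criterion for sensor data.* For readings on a fixed grid with a joint density, the conditions hold with unspecified baselines if and only if the latent and transient coefficient vectors differ.

(4) *The original setting.* Our theorem contains the original one, with the identifiability conditions that it needs, and applies there to every global maximizer of the likelihood. The original proof obtains these conditions from a convexity claim to which we give a counterexample.

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 gives the conditions, the estimator and the main theorem. Section 5 discusses extensions and limitations. The proofs are in the appendices.

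## 2. Related work

The relevant literature falls into three groups: mixed hazard models, balancing weights, and one-step estimation.

In the first group, Lin and Ying (1995) studied hazards with a parametric additive term and a multiplicative term with one unspecified baseline. They constructed adaptive estimators attaining the information bound. Martinussen and Scheike (2002) combined an Aalen term with a Cox term. McKeague and Sasieni (1994) and Hjort and Stoltenberg (2021) treated partly parametric additive models. These are the closest semiparametric results that we know of. In all of them, the hazard at time $t$ involves the unknown functions only through their values at $t$, so they can be removed by a finite-dimensional projection at each time. Here one unknown function lies inside an integral over the unit's own history. Removing it is an inverse problem whose operator depends on the coefficients and need not have closed range.

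The second group removes nuisance bias by choosing weights that are nearly orthogonal, in the sample, to the possible nuisance errors. Hirshberg and Wager (2021) obtained efficient estimators of linear regression functionals in this way. They require a Donsker class but no convergence rate for the weights. Their weights depend on the whole design, which in survival data includes the outcomes through the risk sets. Deshpande et al. (2018) preserved a martingale structure in adaptive linear regression by computing debiasing weights recursively. We borrow both ideas. Our deterministic bounds use the regret calculation for online gradient descent [Cesa-Bianchi, Long and Warmuth (1996)], whose connection with debiasing is also developed by Angelopoulos, Jordan and Tibshirani (2025).

From the third group we take a small pilot sample [Bickel (1982)], Le Cam's discretization of a preliminary estimator [van der Vaart (1998), Section 5.7], and the summation of exponential bounds over a net [Le Cam (1973)]. Choosing the pilot by minimum norm under a discrepancy constraint is standard in inverse problems [Engl, Hanke and Neubauer (1996)].

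We add two devices to these tools. One is a step-size rule under which the imbalance stays of order $\sqrt N$ while the weights converge to the efficient ones. The other is a selection rule that gives a $\sqrt N$-consistent starting point without any continuity of the nuisance tangent space in the coefficients.

## 3. The latent state hazard model

We use the following notation.

- $N$, $P$: the numbers of units and features, with $d=2P$.
- $(0,\tau]$: the follow-up period.
- $\Delta\ge0$: the fixed resolution of the failure times.
- $\nu$: Lebesgue measure on $(0,\tau]$ if $\Delta=0$, and otherwise mass $\Delta$ at each of $\Delta,2\Delta,\ldots,\tau$.
- $X(t)\in\mathbb R^P$: a jointly measurable covariate process, with $|X(t)|\le B$ for a known $B>1$.
- $T$, $C$: the lifetime and a censoring time $C\le\tau$.
- $Y(t)=1\{T\wedge C\ge t\}$, $D(t)=1\{T\le t\wedge C\}$: the at-risk and failure indicators.

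For coefficients $\theta=(\alpha,\beta)$ and baselines $\eta=(\mu_0,g_0)$, the hazard is

$$
\lambda_{\theta,\eta}(t)=\int_{(0,t]}\mu_0(s)e^{\beta^\top X(s)}\,d\nu(s)+g_0(t)e^{\alpha^\top X(t)}. \tag{1}
$$

The first term is the latent state. The vector $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Both baselines are measurable with values in $[1/B,B]$, and each is either known or otherwise unspecified. Let $\mathcal E$ be the resulting set of pairs. Put $H=H_1\times H_2$, where $H_k=L^2(\nu)$ if the $k$th baseline is unspecified and $H_k=\{0\}$ if it is known.

The true value $\theta^0$ is interior to $\Theta$, and the unspecified components of $\eta^0$ take values in a closed subinterval of $(1/B,B)$. Write $\lambda^0=\lambda_{\theta^0,\eta^0}$.

The units are i.i.d., and the law of $(X,C)$ is unknown. If $\Delta=0$, the conditional hazard of $T$ given $(X,C)$ is $\lambda^0$. If $\Delta>0$, a unit that reaches time $t$ fails then with conditional probability $1-e^{-\Delta\lambda^0(t)}$. We observe $Y$ and $D$, and we observe $X$ while $Y=1$.

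We take $\tau<\infty$, except that $\tau=\infty$ is allowed when $\Delta>0$ and both baselines are known. This last case, with $C=\infty$ and a constant coordinate of $X$ for the intercepts, is the setting of Theorem 1 of Moghaddass and Rudin (2015).

## 4. Properties and inference

### 4.1. Information

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$ or $L^2(\nu)^2$. For a process $v$, put $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$. Each unit defines an observable linear operator on pairs $u=(h,\gamma)$:

$$
(L_\theta u)(t)=Y(t)\Big\{\int_{(0,t]}h(s)e^{\beta^\top X(s)}\,d\nu(s)+\gamma(t)e^{\alpha^\top X(t)}\Big\}.
$$

Thus $L_\theta\eta=Y\lambda_{\theta,\eta}$. Put $L^0=L_{\theta^0}$ and $f^0=\partial_\theta L_\theta\eta^0|_{\theta=\theta^0}$.

The Fisher inner product of two processes is $\mathbb E\langle v,\omega v'\rangle$, where $\omega=1/\lambda^0$ if $\Delta=0$ and $\omega=\Delta/(e^{\Delta\lambda^0}-1)$ otherwise. Let $\Pi$ be the projection, in this inner product, onto the closure of $L^0H$. The efficient information is

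$$
\mathbf I=\mathbb E\int(f^0-\Pi f^0)(f^0-\Pi f^0)^\top\omega\,d\nu .
$$

We use two conditions.

**(C1)** If $(\theta,\eta)\in\Theta\times\mathcal E$ and $\|L_\theta\eta-L^0\eta^0\|_*=0$, then $\theta=\theta^0$ and $\eta=\eta^0$ almost everywhere.

**(C2)** The matrix $\mathbf I$ is nonsingular, and $\|L^0u\|_*>0$ for every nonzero $u\in H$.

No uniform lower bound on $\|L^0u\|_*/\|u\|$ is assumed. When $\Delta=0$ and $\mu_0$ is unspecified, there is none.

### 4.2. Convexity and identifiability

Proposition 1 of Moghaddass and Rudin (2015) states that the negative log-likelihood plus $C_1|\alpha|^2+C_2|\beta|^2$ is strictly convex for all $C_1,C_2>0$. Their proofs of identifiability and nonsingularity rest on this statement, which does not hold.

Take one unit failing at time $\Delta=1$, with scalar covariate $X(1)=1$, unit baselines and zero intercepts. Along $(\alpha,\beta)=(s,-s)$ the loss is

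$$
-\log(1-e^{-2\cosh s})+(C_1+C_2)s^2 .
$$

Its second derivative at zero is $2(C_1+C_2)-2/(e^2-1)$, which is negative for small penalties.

We instead derive (C1) and (C2) from variation in the covariates.

**(D)** Almost surely, $\mathbb P(C=\tau\mid X)>0$. Moreover,

$$
X(t)=W(t)+Z_11\{t\le\xi\}+Z_21\{t>\xi\},
$$

where $W$ is a bounded process and $\xi$ is a possibly random time with $\nu(0,\xi]>0$ and $\nu(\xi,\tau]>0$. With positive probability, the conditional law of $(Z_1,Z_2)$ given $(W,\xi)$ is not singular with respect to Lebesgue measure on $\mathbb R^{2P}$.

Suppose that $X$ is piecewise constant with at least two pieces, and that its levels have a joint density given the change times. Then the covariate part of (D) holds, with $\xi$ the first change time and $Z_1,Z_2$ the first two levels. This covers bounded sensor readings with a joint density, whatever their serial dependence.

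**Proposition 1.** *Let $\tau<\infty$ and assume (D). If $\alpha^0\ne\beta^0$, then (C1) and (C2) hold. If $\alpha^0=\beta^0$, both baselines are unspecified, and $X$ is constant on the cells of a fixed grid, then both conditions fail.*

The proof is in Appendix A.

### 4.3. Model training

For $\Delta>0$, let $(\hat\theta,\tilde\eta)$ be any maximizer over $\Theta\times\mathcal E$ of the log-likelihood

$$
\sum_{i=1}^N\sum_t\Big[dD_i(t)\log\big(1-e^{-\Delta\lambda_{\theta,\eta,i}(t)}\big)-\{Y_i(t)-dD_i(t)\}\Delta\lambda_{\theta,\eta,i}(t)\Big]. \tag{2}
$$

For $\Delta=0$, maximum likelihood fails when $g_0$ is unspecified. It sets $g_0=B$ at the failure times and $g_0=1/B$ almost everywhere. We use Algorithm 1 instead.

Let $L_\theta^*$ be the adjoint of $L_\theta:H\to L^2(\nu)$. Explicitly,

$$
(L_\theta^*w)(s)=\Big(e^{\beta^\top X(s)}\int_s^\tau Yw\,dt,\ \ Y(s)w(s)e^{\alpha^\top X(s)}\Big),
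$$

with the component of a known baseline replaced by zero. Fix $A\ge1$, depending only on $B$, $\tau$ and $\Theta$, such that

$$
\int\frac{|\partial_\theta L_\theta\eta|^2}{\lambda_{\theta,\eta}}\,dt\le A,\qquad
\Big\|L_\theta^*\frac{v}{\lambda_{\theta,\eta}}\Big\|^2\le A\int\frac{v^2}{\lambda_{\theta,\eta}}\,dt,\qquad
\frac{e^{2\alpha^\top X(t)}}{\lambda_{\theta,\eta}(t)}\le A \tag{3}
$$

for all parameters, all paths and all $v\in L^2(\nu)$. Put $\bar\kappa=1/(2A)$.

Let $\psi_1,\psi_2,\ldots$ enumerate the processes $L_{\theta'}(1_{(0,q]},0)$ and $L_{\theta'}(0,1_{(0,q]})$, with $q>0$ rational and $\theta'$ in a countable dense subset of $\Theta$.

**Algorithm 1 (sequential balancing).**

1. *Pilot.* Set aside $n=\lceil\sqrt N\rceil$ units and compute from them
$$
\rho_n(\theta,\eta)=\sum_{k\ge1}2^{-k}\Big|\frac1n\sum_i\int\psi_{k,i}\,(dD_i-L_{\theta,i}\eta\,dt)\Big| .
$$
Let $\mathcal C=\{(\theta,\eta)\in\Theta\times\mathcal E:\rho_n\le n^{-1/4}\}$. Let $\tilde\eta$ be the baseline component of a point of $\mathcal C$ minimizing $\|\eta\|$. From now on, $N$ counts only the remaining units, labeled $1,\ldots,N$. Let $\mathcal G$ be the set of $\theta\in N^{-1/2}\mathbb Z^d$ with $(\theta,\eta)\in\mathcal C$ for some $\eta$.

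2. *Weights.* For $\theta\in\mathcal G$, write $L_i=L_{\theta,i}$, $\tilde\lambda_i=\lambda_{\theta,\tilde\eta,i}$ and $f_i=\partial_\theta L_{\theta,i}\tilde\eta$. Separately for each of the $d$ coordinates of $f_i$, start from $S_0=0\in H$ and $G_0=0$, and compute for $i=1,\ldots,N$
$$
\begin{aligned}
\kappa_i&=\min\Big\{\bar\kappa,\ N^{-1/2}+N^{-1}\max_{0\le j<i}G_j\Big\},&
w_i&=(f_i-\kappa_iL_iS_{i-1})/\tilde\lambda_i,\\
S_i&=S_{i-1}+L_i^*w_i,&
G_i&=G_{i-1}+2\langle L_iS_{i-1},w_i\rangle .
\end{aligned}
$$

3. *Scores.* Stack the $d$ coordinates and put
$$
U(\theta)=\frac1N\sum_i\int w_i\,(dD_i-L_i\tilde\eta\,dt),\qquad
J(\theta)=\frac1N\sum_i\int w_if_i^\top dt .
$$

4. *Selection and update.* Let $\check\theta$ minimize $\|J(\theta)^{-1}\|_{\rm op}\{1+\sqrt N|U(\theta)|\}$ over those $\theta\in\mathcal G$ with $J(\theta)$ invertible. Return
$$
\hat\theta=\check\theta+J(\check\theta)^{-1}U(\check\theta).
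$$

All optimizers are chosen measurably. If a required set is empty, the output is an arbitrary fixed value.

The function $S_i$ records the imbalance of the first $i$ weights: the pilot error contributes exactly $\langle S_N,\eta^0-\tilde\eta\rangle/N$ to the score. The recursion keeps $\|S_N\|$ of order $\sqrt N$, so consistency of the pilot makes this contribution $o_P(N^{-1/2})$. A constant step size would do the same, but can inflate the variance. The rule for $\kappa_i$ raises the step size only when $G_i$ shows a systematic drift in the imbalance.

### 4.4. Asymptotic properties

**Theorem 1.** *In the model of Section 3, assume (C1) and (C2), and let $(\hat\theta,\tilde\eta)$ be the estimator of Section 4.3. As $N\to\infty$:*

*(i) $|\hat\theta-\theta^0|+\|\tilde\eta-\eta^0\|\to0$ in probability. The fitted latent state is therefore consistent, uniformly over bounded time intervals and all paths bounded by $B$.*

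*(ii) $\sqrt N(\hat\theta-\theta^0)$ converges in law to $\mathcal N(0,\mathbf I^{-1})$. For $\Delta=0$, also $J(\check\theta)\to\mathbf I$ in probability.*

*(iii) $\hat\theta$ is regular and asymptotically efficient in the model where the unspecified baselines and the law of $(X,C)$ are unknown.*

*Conversely, if $\mathbf I$ is singular, no estimator of $\theta$ is regular at the rate $\sqrt N$.*

The proof is in Appendix B. For $\Delta>0$ the parameter is finite-dimensional and the argument is classical. The main work is the case $\Delta=0$.

By Proposition 1, conclusions (i)–(iii) hold on any finite follow-up period under (D) and $\alpha^0\ne\beta^0$, with no further assumption on the information.

## 5. Concluding remarks

Degradation can be separated from transient stress without a model for the effect of age on either, and the coefficients of both can be estimated efficiently.

For $\Delta=0$, the proof uses only that the latent term is an integral operator whose kernel is observable, nonnegative and bounded, with two bounded derivatives in the parameter. Under (C1) and (C2), it therefore also covers the kernel $\exp\{\beta^\top X(s)-\varrho(t-s)\}$, which allows self-healing at an unknown rate $\varrho$.

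There are two limitations. First, with unspecified baselines we prove efficiency for a finite follow-up period. Complete lifetimes can be censored at any fixed $\tau$, but we do not prove that the bound for $\tau=\infty$ is attained. Second, Algorithm 1 searches globally in $\theta$, over up to $O(N^P)$ lattice points. It shows that the bound is attainable, but is not practical for large $P$. If a $\sqrt N$-consistent estimator is available, its nearest lattice point can replace $\check\theta$, and one pass through the data then suffices after the pilot.

## Appendix A: Proof of Proposition 1

The hazard is bounded, so (D) gives $\mathbb P(Y(t)=1\mid X)>0$. A relation between functions of $(t,X)$ that holds almost everywhere on the risk set therefore holds for almost every $(t,X)$. Given such a relation, Fubini's theorem lets us fix $(W,\xi)$ so that, for $\nu$-almost every $t$, it holds on a set of $z=(z_1,z_2)$ of positive Lebesgue measure.

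The functions $m(z)e^{p^\top z}$, for distinct pairs of a monomial $m$ and a frequency $p$, are linearly independent. Being analytic, they remain so on every set of positive measure.

For $t>\xi$,

$$
\lambda_{\theta,\eta}(t)=ae^{\beta^\top z_1}+be^{\beta^\top z_2}+ce^{\alpha^\top z_2}, \tag{4}
$$

where

$$
a=\int_{(0,\xi]}\mu_0e^{\beta^\top W}d\nu,\qquad b=\int_{(\xi,t]}\mu_0e^{\beta^\top W}d\nu,\qquad c=g_0(t)e^{\alpha^\top W(t)} .
$$

These coefficients are positive for $\eta\in\mathcal E$. For $t\le\xi$ there are two terms, with frequencies $(\beta,0)$ and $(\alpha,0)$.

Suppose first that $\alpha^0\ne\beta^0$. At $\theta^0$, in both time ranges, the transient frequency then differs from every latent frequency.

*Injectivity.* If $L^0(h,\gamma)=0$, the coefficient of the transient frequency vanishes, so $\gamma=0$. Then $\int_{(0,t]}he^{\beta^{0\top}X}d\nu=0$ for almost every $t$, so $h=0$.

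*Condition (C1).* Equate (4) at $(\theta,\eta)$ and at the truth. The identity extends to all $z$, and differentiating in $z_1$ gives $a\beta e^{\beta^\top z_1}=a^0\beta^0e^{\beta^{0\top}z_1}$ with $a,a^0>0$. Hence $\beta=\beta^0$. The frequency $(0,\alpha^0)$ occurs at the truth and can now be matched only by $(0,\alpha)$. Thus $\theta=\theta^0$, and injectivity gives $\eta=\eta^0$.

*Nonsingularity.* Suppose that $\mathbf I$ annihilates $(p,q)\in\mathbb R^P\times\mathbb R^P$. Then $(p,q)^\top f^0$ is a limit of processes $L^0u_m$ in $\|\cdot\|_*$, and hence almost everywhere along a subsequence.

Fix $(W,\xi)$ and $t>\xi$ as above. As a function of $z$, each $L^0u_m$ lies in the span of the three exponentials in (4). This span is finite-dimensional, so the limit also lies in it on the set of convergence. Modulo this span, $(p,q)^\top f^0$ equals

$$
a^0(q^\top z_1)e^{\beta^{0\top}z_1}+b^0(q^\top z_2)e^{\beta^{0\top}z_2}+c^0(p^\top z_2)e^{\alpha^{0\top}z_2}.
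$$

Linear independence gives $q=0$ and then $p=0$.

*The case $\alpha^0=\beta^0$.* Let $h$ be the indicator of the last grid cell and put $\gamma(t)=-\int_{(0,t]}h\,d\nu$. Then $u=(h,\gamma)$ is bounded and nonzero, and $L^0u=0$. Since $\eta^0+su\in\mathcal E$ for small $s$, both conditions fail. ∎

## Appendix B: Asymptotic properties

We take $\Delta=0$ until the discrete case is treated at the end. The letter $K$ denotes a constant that may change from line to line. It does not depend on $N$, or on the quantities $\varepsilon,\delta,u$ below.

The operator $L_\theta$ and its first two derivatives in $\theta$ have norm at most $K$. The hazards lie in $[1/K,K]$, and $|f_i(t)|\le K$. Put

$$
dM=dD-Y\lambda^0dt,\qquad w^0=(f^0-\Pi f^0)/\lambda^0 .
$$

By the definition of $\Pi$,

$$
\mathbb E\int w^0L^0u\,dt=0\quad(u\in H),\qquad \mathbb E\int w^0f^{0\top}dt=\mathbf I. \tag{5}
$$

### B.1. The pilot

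**Lemma 1.** *With probability tending to one, $\mathcal G$ contains a nearest point $\theta_N^*$ of $N^{-1/2}\mathbb Z^d$ to $\theta^0$. Moreover,*

$$
\zeta_N:=\sup_{\theta\in\mathcal G}|\theta-\theta^0|+\|\tilde\eta-\eta^0\|\to0\quad\text{in probability.}
$$

*Proof.* Give $\mathcal E$ the weak topology of $L^2(\nu)^2$, in which it is compact and metrizable. Define

$$
\rho(\theta,\eta)=\sum_k2^{-k}\big|\mathbb E\langle\psi_k,L^0\eta^0-L_\theta\eta\rangle\big| .
$$

We have

$$
\langle\psi_k,L_\theta\eta\rangle=\langle\psi_k,L_\theta\eta^0\rangle+\langle L_\theta^*\psi_k,\eta-\eta^0\rangle.
$$

Both $\langle\psi_k,L_\theta\eta^0\rangle$ and $L_\theta^*\psi_k$ are bounded and Lipschitz in $\theta$, uniformly in $k$. Hence $\rho$ and $\rho_n$ are continuous. In particular $\mathcal C$ is compact, and the weakly lower semicontinuous norm attains its minimum when $\mathcal C$ is nonempty. The law of large numbers in $H$, applied on finite nets of $\Theta$, also gives $\sup|\rho_n-\rho|\to0$ in probability.

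If $\rho(\theta,\eta)=0$, then by density $L^0\eta^0-L_\theta\eta$ is orthogonal in mean to $L_{\theta'}u$ for all $\theta'\in\Theta$ and $u\in L^2(\nu)^2$. It is therefore orthogonal to itself. By (C1), $\rho$ vanishes only at the truth. Compactness now shows that $\mathcal C$ lies in any given neighborhood of the truth with probability tending to one.

At the truth, the averages in $\rho_n$ have bounded centered terms, so $\mathbb E\rho_n(\theta^0,\eta^0)\le Kn^{-1/2}$. Since $\rho_n$ is $K$-Lipschitz in $\theta$, we have $(\theta_N^*,\eta^0)\in\mathcal C$ with probability tending to one. On that event $\|\tilde\eta\|\le\|\eta^0\|$, and so

$$
\|\tilde\eta-\eta^0\|^2\le2\langle\eta^0,\eta^0-\tilde\eta\rangle .
$$

The right side tends to zero in probability by weak convergence. ∎

### B.2. The weights

In this subsection we fix one coordinate of $f_i$, $f^0$ and $w^0$. Write $[v,v']_i=\langle v,v'/\tilde\lambda_i\rangle$ and $|v|_i^2=[v,v]_i$. For $u\in H$, put

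$$
r_i=\tilde\lambda_iw_i,\qquad e_i=f_i-L_iu,\qquad y_i=\kappa_iS_{i-1}-u,
$$

so that $r_i-e_i=-L_iy_i$. Let $G^*=\max_{0\le i\le N}G_i$. We assume $N\ge4A^2$, so that

$$
N^{-1/2}\le\kappa_1\le\cdots\le\kappa_N\le\bar\kappa.
$$

**Lemma 2.** *For every data set, every $(\theta,\tilde\eta)\in\Theta\times\mathcal E$ and every $u\in H$,*

$$
\sum_i\|w_i\|^2\le KN,\qquad \max_i\|S_i\|\le K\sqrt N,\qquad \max_i\sup_t|w_i(t)|\le K\sqrt N, \tag{6}
$$

$$
\sum_i[r_i,r_i-e_i]_i\le K\sqrt N\|u\|+K\kappa_NN. \tag{7}
$$

*Proof.* Put $Q=\sum_i|r_i|_i^2$. Expanding squares gives $\|S_i\|^2=G_i+\sum_{j\le i}\|L_j^*w_j\|^2$. By (3),

$$
-G_N\le AQ,\qquad \|S_i\|^2\le G^*+AQ. \tag{8}
$$

Next,

$$
G_i-G_{i-1}=2[L_iS_{i-1},f_i]_i-2\kappa_i|L_iS_{i-1}|_i^2\le\frac A{2\kappa_i}\le\frac{A\sqrt N}2 . \tag{9}
$$

Once some $G_i$ exceeds $\bar\kappa N$, all later steps equal $\bar\kappa$, and all later increments are at most $A^2$. Hence $G^*\le\bar\kappa N+A\sqrt N/2+A^2N\le KN$.

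By the recursion,

$$
[r_i,r_i-e_i]_i=\langle S_i-S_{i-1},u\rangle-\tfrac12\kappa_i(G_i-G_{i-1}).
$$

Summation by parts and (8) give

$$
-\sum_i\kappa_i(G_i-G_{i-1})=-\kappa_NG_N+\sum_{i<N}(\kappa_{i+1}-\kappa_i)G_i\le\kappa_N(AQ+G^*).
$$

Therefore

$$
\sum_i[r_i,r_i-e_i]_i\le\langle S_N,u\rangle+\tfrac12\kappa_N(AQ+G^*). \tag{10}
$$

For $u=0$, the left side is at least $(Q-AN)/2$ and the right side is at most $Q/4+KN$. Thus $Q\le KN$. With (8) and (10), this proves (7) and the first two bounds in (6).

For the last bound, write $S_i=(h_i,\gamma_i)$. By the Cauchy–Schwarz inequality, the latent part of $L_iS_{i-1}$ is bounded pointwise by $K\sqrt N$. If $g_0$ is known, then $\gamma_i=0$ and we are done. Otherwise, at each $t$,

$$
\gamma_i=(1-\kappa_ib_i)\gamma_{i-1}+\kappa_ib_ic_i,
$$

where

$$
b_i=Y_ie^{2\alpha^\top X_i}/\tilde\lambda_i,\qquad c_i=e^{-\alpha^\top X_i}\{f_i/\kappa_i-L_i(h_{i-1},0)\}.
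$$

Here $0\le\kappa_ib_i\le1/2$ and $|c_i|\le K\sqrt N$. By induction $|\gamma_i|\le K\sqrt N$, which gives the bound on $w_i$. ∎

**Lemma 3.** *Run Step 2 at nonrandom values $(\theta_N,\eta_N)\in\Theta\times\mathcal E$ with $\sqrt N|\theta_N-\theta^0|$ bounded and $\|\eta_N-\eta^0\|\to0$. Then*

$$
\frac1N\,\mathbb E\sum_i\|w_i-w_i^0\|^2\to0 .
$$

*Proof.* Here $K$ may depend on the bound for $\sqrt N|\theta_N-\theta^0|$. We omit the index $i$ for a generic unit.

Fix $\varepsilon\in(0,1)$ and choose $u\in H$ with $\|(f^0-L^0u)/\lambda^0-w^0\|_*\le\varepsilon$. Put $v_i=e_i/\tilde\lambda_i$. These processes are i.i.d., and $\|v_i\|\le K(1+\|u\|)$.

We have $f\to f^0$, $Lu\to L^0u$ and $\tilde\lambda\to\lambda^0$ in $\|\cdot\|_*$, and $1/\tilde\lambda$ is bounded. Dominated convergence gives $\|v-w^0\|_*\le2\varepsilon$ for large $N$. In particular $\|e\|_*\le K$. By Lemma 2, for large $N$,

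$$
\mathbb E\sum_i\|L_iy_i\|^2\le KN,\qquad \|y_i\|\le K\sqrt N. \tag{11}
$$

*Step 1: approximate orthogonality.* We claim that, for large $N$ and all $z\in H$,

$$
|\mathbb E\langle Lz,v\rangle|\le K\varepsilon\big(\|Lz\|_*+N^{-1/2}\|z\|\big). \tag{12}
$$

Replacing $v$ by $w^0$ changes the left side by at most $2\varepsilon\|Lz\|_*$. By (5) and Taylor's formula,

$$
|\mathbb E\langle Lz,w^0\rangle|\le KN^{-1/2}\sum_{k=1}^d|\langle z,a_k\rangle|+KN^{-1}\|z\|,
$$

where $a_k=\mathbb E\,(\partial_{\theta_k}L_\theta|_{\theta^0})^*w^0\in H$.

By (C2), $L^0$ is injective as a map from $H$ to the square-integrable processes. Its adjoint $\phi\mapsto\mathbb EL^{0*}\phi$ therefore has dense range. Choose processes $\phi_k$, not depending on $N$, with $\|a_k-\mathbb EL^{0*}\phi_k\|\le\varepsilon$. Then

$$
|\langle z,a_k\rangle|\le\varepsilon\|z\|+\|\phi_k\|_*\big(\|Lz\|_*+KN^{-1/2}\|z\|\big).
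$$

This proves (12) once $N^{-1/2}(1+\max_k\|\phi_k\|_*)\le\varepsilon$.

Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ units. If $z_i$ is determined by these units and $\|z_i\|\le K\sqrt N$, then (12) and the Cauchy–Schwarz inequality give

$$
\mathbb E\sum_i\big|\mathbb E_{i-1}\langle L_iz_i,v_i\rangle\big|\le K\varepsilon\Big\{\Big(N\,\mathbb E\sum_i\|L_iz_i\|^2\Big)^{1/2}+N\Big\}. \tag{13}
$$

*Step 2: the step size tends to zero.* Fix $\delta\in(0,\bar\kappa)$. Let $\sigma$ be the first $i$ with $G_i>\delta N$, with $\sigma=\infty$ if there is none. For $i>\sigma$ we have $\kappa_i\ge\delta$. The function

$$
z_i=1\{i>\sigma\}\,y_i/\kappa_i=1\{i>\sigma\}(S_{i-1}-u/\kappa_i)
$$

is determined by the first $i-1$ units. For large $N$, (6) and (11) give $\|z_i\|\le K\sqrt N$ and $\mathbb E\sum_i\|L_iz_i\|^2\le KN/\delta^2$.

For $i>\sigma$ we have $w_i=v_i-\kappa_iL_iz_i/\tilde\lambda_i$. Hence

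$$
\begin{aligned}
\tfrac12(G_i-G_{i-1})&=\langle L_iz_i,w_i\rangle+\kappa_i^{-1}\langle u,S_i-S_{i-1}\rangle\\
&\le\langle L_iz_i,v_i\rangle+\kappa_i^{-1}\langle u,S_i-S_{i-1}\rangle .
\end{aligned}
$$

We bound the partial sums of both terms, starting from $\sigma+1$.

Since $\kappa_i^{-1}$ is nonincreasing and at most $1/\delta$, summation by parts bounds those of the second term by $K\|u\|\sqrt N/\delta$.

Split the first term into its conditional mean and a martingale difference. By (13), the conditional means have expected absolute sum at most $K\varepsilon N/\delta$. The martingale has second moment at most $K(1+\|u\|)^2N/\delta^2$. By Doob's inequality, its expected maximum is at most $K(1+\|u\|)\sqrt N/\delta$.

Using (9) for the overshoot at $\sigma$, we obtain

$$
\mathbb EG^*\le\delta N+A\sqrt N/2+K\varepsilon N/\delta+K(1+\|u\|)\sqrt N/\delta .
$$

The variable $G^*$ does not depend on $\varepsilon$, $\delta$ or $u$. Divide by $N$ and let $N\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. This gives $\mathbb EG^*=o(N)$, and hence $\mathbb E\kappa_N\to0$.

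*Step 3: convergence.* Fix $\varepsilon$ and $u$ again. Since $r_i-e_i=-L_iy_i$,

$$
\sum_i|L_iy_i|_i^2=\sum_i[r_i,r_i-e_i]_i+\sum_i\langle L_iy_i,v_i\rangle .
$$

The first sum on the right has expectation at most $o(N)$, by (7) and Step 2. The second has expectation at most $K\varepsilon N$, by (11) and (13). Finally,

$$
w_i-w_i^0=(v_i-w_i^0)-L_iy_i/\tilde\lambda_i .
$$

The limit superior in the lemma is therefore at most $K\varepsilon$, and $\varepsilon$ is arbitrary. ∎

### B.3. Proof of Theorem 1

*Expansion of the score.* The weights are again vectors. Define

$$
V(\theta)=N^{-1/2}\sum_i\int w_i\,dM_i,\qquad V^0=N^{-1/2}\sum_i\int w_i^0\,dM_i,\qquad x(\theta)=\sqrt N|\theta-\theta^0| .
$$

Given the pilot, the earlier units and $(X_i,C_i)$, the weight $w_i$ is $Y_i$ times a fixed function. These integrals are therefore martingale integrals.

Taylor's formula gives

$$
L_i^0\eta^0-L_i\tilde\eta=L_i(\eta^0-\tilde\eta)+f_i^\top(\theta^0-\theta)+R_i,
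$$

with $\|R_i\|\le K\zeta_N|\theta-\theta^0|$ for $\theta\in\mathcal G$. In each coordinate, the first term contributes $\langle S_N,\eta^0-\tilde\eta\rangle/N$ to $U$. By (6), simultaneously for all $\theta\in\mathcal G$,

$$
\big|\sqrt N\,U(\theta)-J(\theta)\sqrt N(\theta^0-\theta)-V(\theta)\big|\le K\zeta_N\{1+x(\theta)\},\qquad \|J(\theta)\|_{\rm op}\le K. \tag{14}
$$

*Lattice points near the truth.* Fix $k\in\mathbb Z^d$ and put $\theta_N=\theta_N^*+N^{-1/2}k$. The pilot is independent of the remaining units and is consistent. Lemma 3 holds along every convergent sequence of baselines, so its conclusion holds conditionally on the pilot, in probability. The martingale isometry, the law of large numbers and (5) then give

$$
V(\theta_N)=V^0+o_P(1),\qquad J(\theta_N)=\mathbf I+o_P(1). \tag{15}
$$

The terms of $V^0$ are i.i.d., centered and have covariance $\mathbf I$. Thus $V^0$ converges in law to $\mathcal N(0,\mathbf I)$.

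*A uniform bound on the noise.* Fix a lattice point of $\Theta$ and a coordinate. By (6), there is a constant $c>0$ such that $a=\pm c/\sqrt N$ satisfies $|aw_i|\le1$. The variable

$$
\exp\Big(\sum_i\Big\{\int aw_i\,dD_i-\int(e^{aw_i}-1)Y_i\lambda_i^0\,dt\Big\}\Big)
$$

has mean one. Indeed, its $i$th factor is the conditional likelihood ratio for changing the hazard from $\lambda_i^0$ to $\lambda_i^0e^{aw_i}$.

Since $e^s-1-s\le s^2$ for $|s|\le1$ and $\sum_i\|w_i\|^2\le KN$, each coordinate of $V$ satisfies $\mathbb E\exp\{\pm cV_j(\theta)\}\le K$. Hence, for some $c'>0$ and all $b>0$,

$$
\mathbb P\big(|V(\theta)|>b+x(\theta)^{1/2}\text{ for some }\theta\in\mathcal G\big)
\le Ke^{-c'b}\sum_{k\in\mathbb Z^d}e^{-c'|k-\sqrt N\theta^0|^{1/2}}\le Ke^{-c'b}. \tag{16}
$$

*The selected point.* By Lemma 1, (14) and (15), the criterion in Step 4 is $O_P(1)$ at $\theta_N^*$. It is therefore $O_P(1)$ at $\check\theta$. Since $\|J^{-1}\|_{\rm op}\ge1/K$, both $\|J(\check\theta)^{-1}\|_{\rm op}$ and $\sqrt N|U(\check\theta)|$ are $O_P(1)$. Now (14) and (16) give

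$$
x(\check\theta)\le O_P(1)\big\{1+x(\check\theta)^{1/2}+\zeta_Nx(\check\theta)\big\}.
$$

As $\zeta_N=o_P(1)$, it follows that $x(\check\theta)=O_P(1)$.

Outside an event of arbitrarily small probability, $\sqrt N(\check\theta-\theta_N^*)$ thus lies in a fixed finite subset of $\mathbb Z^d$. Consequently (15) holds at $\check\theta$. Substitution in (14) yields

$$
\sqrt N(\hat\theta-\theta^0)=\mathbf I^{-1}V^0+o_P(1). \tag{17}
$$

Restoring the $o(N)$ pilot units changes $V^0$ by $o_P(1)$. With Lemma 1, this proves (ii) and the first assertion of (i). The error in the fitted latent state is at most $K(|\hat\theta-\theta^0|+\|\tilde\eta-\eta^0\|)$ whenever $\hat\theta\in\Theta$, which proves the rest of (i).

*Efficiency.* Hold the law of $(X,C)$ fixed and consider the submodel $(\theta^0+sa,\eta^0+su)$, with $a\in\mathbb R^d$ and $u\in H$ bounded. Its likelihood is proportional to $\lambda(T)^{D(\tau)}\exp(-\int Y\lambda\,dt)$. The log-likelihood has bounded derivatives in $s$, so the submodel is differentiable in quadratic mean, with score

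$$
\int(a^\top f^0+L^0u)\,dM/\lambda^0 .
$$

The map $v\mapsto\int v\,dM/\lambda^0$ is an isometry for the Fisher inner product, and bounded functions are dense in $H$. These integrals are observable and have mean zero given $(X,C)$, so they are orthogonal to all scores for the law of $(X,C)$. The efficient score is therefore $\int w^0dM$, with covariance $\mathbf I$.

We use two standard facts. If the efficient information is nonsingular, an estimator is regular and efficient exactly when it is asymptotically linear with influence function $\mathbf I^{-1}$ times the efficient score. If it is singular, no regular estimator exists [van der Vaart (1998), Lemmas 25.23 and 25.25 and Theorem 25.32]. The first fact and (17) prove (iii), and the second proves the converse.

*The discrete case.* For $\Delta>0$, the free parameters range over a compact subset of a Euclidean space, with the truth in its interior. The hazard is bounded below, and it and its first three parameter derivatives are at most $K(1+t)$ in size. The contribution of one unit to (2), and its first three derivatives, are thus bounded by a polynomial in $T\wedge C$. This variable has geometric tails even when $\tau=\infty$.

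The expected log-likelihood ratio is minus an expected sum, over the risk set, of Bernoulli Kullback–Leibler divergences. By (C1), it vanishes only at the truth. The uniform law of large numbers makes every global maximizer consistent, and so it solves the likelihood equations with probability tending to one.

The score for a hazard perturbation $v$ is

$$
\sum_t\frac{\Delta v(t)}{1-e^{-\Delta\lambda^0(t)}}\big\{dD(t)-Y(t)(1-e^{-\Delta\lambda^0(t)})\big\},
$$

and its variance is $\mathbb E\int Yv^2\omega\,d\nu$. The full Fisher information is therefore the Gram matrix of the coordinates of $f^0$ and the images under $L^0$ of a basis of $H$. By (C2), its baseline block and the Schur complement $\mathbf I$ of that block are both nonsingular.

Taylor expansion of the likelihood equations, justified by the polynomial bounds, gives the usual linear expansion of the maximizer. By block inversion, its $\theta$ component has influence function $\mathbf I^{-1}$ times the efficient score. Orthogonality to the scores for $(X,C)$ holds as before. The central limit theorem and the two facts above complete the proof. ∎
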